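\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\DeclareMathOperator{\Ew}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Optimally Robust Kalman Filtering by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Ruckdeschel's minimax theorem for filtering under
substitutive outliers, according to which the clipped conditional mean and an
explicit contamination form a saddle-point for the mean squared error. Both
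saddle-point inequalities and the minimax risk are read off from one formula
for the risk, by completing a square and checking a sign. No optimization over
contaminations, Lagrange multiplier, minimax theorem or dominating measure is
needed.

The theorem also contains a claim about optimality under a bias bound, which
is false as printed. We prove a corrected version, show that its conditions
are necessary, and solve the bias-constrained problem for every bound.
\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction}
%------------------------------------------------------------------------------
Clipping the correction step is a simple way to protect the Kalman filter
against outliers. For the many other approaches to robust filtering, see
\citet{KP85} and \citet{SM94}. Clipping is distinguished by an exact,
non-asymptotic minimax property in the spirit of \citet{Hu64}. It holds when
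the observation may be replaced, with probability at most $r$, by an arbitrary
variable independent of the signal.

A one-dimensional result of this kind is due to \citet{BS93}. The general one
goes back to \citet{Ru01} and is the main theorem of
\citet[Thm.~3.2]{Ru10a}; it is taken up again in \citet{Ru10b}, \citet{RSP12}
and \citet{ER13}. The proofs known to us rely on a minimax theorem or on
Lagrange multipliers for an infinite-dimensional problem, compare
Remark~\ref{RemCompare}.

We reprove this result as Theorem~\ref{ThmSO}. The point is that under the
least favorable contamination, the law of the observation is a constant times
the ideal law \emph{divided by the clipping weight}. The risk is then a
constant plus a weighted squared distance from the clipped conditional mean.
The saddle-point and its value are obtained in their full original generality.
The assertion about a bias bound cannot be proved as printed, since it is
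false (Remark~\ref{RemFalse}); Proposition~\ref{PropBias} determines exactly
when its conclusion holds. Section~\ref{SecVar} recovers the two other minimax
theorems of \citet{Ru10a}, and Section~\ref{SecProofs} contains the proofs.

%------------------------------------------------------------------------------
\section{General setup}
%------------------------------------------------------------------------------
\subsection{Ideal model}
The signal $X$ takes values in $\R^p$, or in any separable real Hilbert space,
and $\Ew|X|^2<\infty$. The ideal observation $Y$ takes values in an arbitrary
measurable space and has law $P$. Expectations without a suffix refer to the
ideal model, and for a function $g$ on the observation space we write $\Ew g$
for $\Ew g(Y)$. We fix an everywhere defined, measurable version of
\begin{equation}
D(y)=\Ew[X\,|\,Y=y]-\Ew X .
\end{equation}
Thus $\Ew D=0$ and $\Ew|D|^2<\infty$. Conditional densities of $Y$ given $X$
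are not assumed to exist.

\subsection{Deviations from the ideal model}
With probability $s$, independently of everything else, $Y$ is replaced by a
\emph{substitutive outlier} (SO), which is independent of $X$ and has an
arbitrary law $Q$. The signal and the realistic observation $Y^{\rm re}$ then
have the joint law
\begin{equation}\label{SO}
{\cal L}(X,Y^{\rm re})=(1-s)\,{\cal L}(X,Y)+s\,{\cal L}(X)\otimes Q .
\end{equation}
The SO-neighborhood ${\cal U}$ of radius $r$ consists of all laws~\eqref{SO}
with $0\le s\le r$. A \emph{reconstruction} is a measurable map $f$ from the
observation space to the signal space. Its mean squared error (MSE)
under~\eqref{SO} is
\[
R(f,s,Q)=\Ew_{\rm re}|X-f(Y^{\rm re})|^2\in[0,\infty].
\]

\subsection{Classical method: Kalman filter}\label{SecKalman}
In the correction step for a linear state space model (SSM), $X$ is the
centered prediction error, with covariance $\Sigma$, and $Y=ZX+\ve$ is the
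observation innovation. The error $\ve$ is centered, independent of $X$, and
has covariance $V$. The filter of \citet{Ka60} adds $M^0Y$ to the predicted
state, where
\begin{equation}\label{gain}
M^0=\Sigma Z^\tau(Z\Sigma Z^\tau+V)^-=\Cov(X,Y)(\Var Y)^-
\end{equation}
is the Kalman gain, ${}^\tau$ denotes transposition, and ${}^-$ the
Moore--Penrose inverse.

%------------------------------------------------------------------------------
\section{The clipped conditional mean as optimally robust filter}
%------------------------------------------------------------------------------
\subsection{Definition}
For $c\ge0$, clipping at height $c$ is the map
\[
H_c(z)=z\min\{1,c/|z|\},\qquad H_c(0)=0 .
\]
The \emph{rLS} filter of \citet{Ru01} uses $H_c(M^0Y)$ in place of $M^0Y$.
As the projection onto the closed ball of radius $c$, $H_c$ is $1$-Lipschitz
and satisfies
\begin{equation}\label{proj}
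\ip{z-H_c(z)}{v-H_c(z)}\le0\qquad\text{whenever }|v|\le c .
\end{equation}
(For $|z|>c$, the first factor is a positive multiple of $z$, and
$\ip zv\le c|z|=\ip z{H_c(z)}$.)

\subsection{One-step optimality}
There are two problems; the second is modeled on \citet[Lemma~5]{Ha68}.

\paragraph{Minimax-SO problem}
Among all reconstructions $f$,
\begin{equation}\label{PbMinimax}
\text{minimize}\quad\sup\nolimits_{\cal U}\Ew_{\rm re}|X-f(Y^{\rm re})|^2 .
\end{equation}

\paragraph{Lemma5-SO problem}
For a given $b\in[0,\infty)$,
\begin{equation}\label{PbBias}
\text{minimize}\quad\Ew|X-f(Y)|^2\quad\text{subject to}\quad
\sup\nolimits_{\cal U}\big|\Ew_{\rm re}f(Y^{\rm re})-\Ew X\big|\le b .
\end{equation}
We call $f$ \emph{feasible} if the expectations in the constraint exist and
obey the bound.

\medskip
From now on we assume $0<r<1$ and $\Ew|D|>0$. This is implicit in the original
statement, as otherwise no $\rho>0$ makes \eqref{Q0} a probability measure.

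\begin{Thm}[Minimax-SO, Lemma5-SO]\label{ThmSO}\leavevmode
\begin{enumerate}
\item[(1)] There is exactly one $\rho>0$ for which
\begin{equation}\label{Q0}
Q_0(dy)=\tfrac{1-r}{r}\,\big(|D(y)|/\rho-1\big)_+\,P(dy)
\end{equation}
is a probability measure. Put $w=\min\{1,\rho/|D|\}\in(0,1]$ and
\[
f_0=\Ew X+wD=\Ew X+H_\rho(D).
\]
Then $(f_0,Q_0)$ is a saddle-point for Problem~\eqref{PbMinimax}: for all $f$,
all $s\in[0,r]$ and all $Q$,
\begin{equation}\label{saddle}
R(f_0,s,Q)\le R(f_0,r,Q_0)\le R(f,r,Q_0).
\end{equation}
The minimax risk is
\begin{equation}\label{value}
\tr\Cov X-(1-r)\Ew\big[w|D|^2\big].
\end{equation}
\item[(2)] $f_0$ minimizes the ideal MSE among all $f$ with
$\sup_y|f(y)-\Ew X|\le\rho$. If $\Ew f_0=\Ew X$, in particular if $D(Y)$ is
symmetrically distributed, then $f_0$ solves Problem~\eqref{PbBias} for
$b=r\rho$.
\item[(3)] Let $Y\in\R^q$ be square integrable and $\Ew[X|Y]=MY$. Then $M$
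agrees with $M^0=\Cov(X,Y)(\Var Y)^-$ on the range of $\Var Y$, so that
$M=M^0$ if $\Var Y$ is invertible. In any case $D(Y)=M^0(Y-\Ew Y)$ a.s.
In the SSM context, $M^0$ is the Kalman gain and $f_0$ is the one-step rLS.
\end{enumerate}
\end{Thm}

\begin{Rem}\label{RemFalse}
(a) Part~(2) of \citet[Thm.~3.2]{Ru10a} claims that $f_0$ solves
Problem~\eqref{PbBias} for $b=\rho/r$. This fails in every model considered
here. Indeed, $\Ew X+H_c(D)$ has bias at most $c$ and ideal MSE
\[
\Ew\big|X-\Ew[X|Y]\big|^2+\Ew(|D|-c)_+^2 .
\]
Since $P(|D|>\rho)>0$, the choice $c=\rho/r$ is feasible and strictly better
than $c=\rho$. The original argument equates the maximal bias with
$\sup|f-\Ew X|$; what it establishes is the first sentence of our part~(2).

(b) The condition $\Ew f_0=\Ew X$ holds in the Gaussian SSM, but it is not
automatic. Let $X=Y$ take the values $2$ and $-1$ with probabilities $1/3$ and
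$2/3$, and let $r=1/10$. Then $\Ew X=0$, $\rho=3/2$ and $\Ew f_0=-1/6$.

(c) The original part~(3) reads $M=M^0$. For singular $\Var Y$ this has to be
understood as above: if $Y$ is centered, $M$ can be changed on the kernel of
$\Var Y$ without changing $MY$.
\end{Rem}

\subsection{General bias bounds}
Both changes made in part~(2) are forced. This follows from the complete
solution of Problem~\eqref{PbBias}, which is not needed for the proof of
Theorem~\ref{ThmSO}.

\begin{Prop}\label{PropBias}
Let $b\ge0$ and $c=b/r$.
\begin{enumerate}
\item[(a)] The equation $a=(1-r^2)\Ew H_c(D+a)$ has exactly one solution $a$,
and
\[
f_*=\Ew X+H_c(D+a)-a/(1+r)
\]
is the $P$-a.s.\ unique solution to Problem~\eqref{PbBias}.
\item[(b)] $f_0$ solves Problem~\eqref{PbBias} if and only if $b=r\rho$ and
$\Ew f_0=\Ew X$.
\end{enumerate}
\end{Prop}

%------------------------------------------------------------------------------
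\section{eSO- and IO-optimality}\label{SecVar}
%------------------------------------------------------------------------------
The saddle-points of \citet[Thms.~3.10 and~4.1]{Ru10a} follow directly from
Theorem~\ref{ThmSO}(1).

\paragraph{Extended SO-neighborhoods}
Here ${\cal L}(X)\otimes Q$ in \eqref{SO} is replaced by
${\cal L}(X^{\rm di})\otimes Q$, where $\Ew X^{\rm di}=\Ew X$ and
$\Ew|X^{\rm di}|^2\le G$ for a given finite $G\ge\Ew|X|^2$. This adds
$s(\Ew|X^{\rm di}|^2-\Ew|X|^2)$ to $R(f,s,Q)$. The new term involves neither
$f$ nor $Q$, and it is largest for $s=r$ and $\Ew|X^{\rm di}|^2=G$. With any
such $X^{\rm di}$, the pair $(f_0,Q_0)$ is therefore still a saddle-point, and
the value \eqref{value} increases by $r(G-\Ew|X|^2)$.

\paragraph{Innovation outliers}
Here $Y=X+\ve$ with $\ve$ centered and square integrable. The law of
$(\ve,Y^{\rm re})$ ranges over the SO-neighborhood of ${\cal L}(\ve,Y)$, and
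the target is $X^{\rm re}=Y^{\rm re}-\ve$. As noted in \citet{Ru10a},
estimating $X^{\rm re}$ by $f(y)$ incurs the same loss as estimating $\ve$ by
$y-f(y)$. So the theorem applies with signal $\ve$ and with
$\tilde D(y)=y-\Ew[X|Y=y]$ in place of $D$, provided $\Ew|\tilde D|>0$. The
minimax reconstruction is $y-H_{\tilde\rho}(\tilde D(y))$, where $\tilde\rho$
and the least favorable law are given by \eqref{Q0} for $\tilde D$.

%------------------------------------------------------------------------------
\section{Conclusion and Outlook}
%------------------------------------------------------------------------------
The minimax property of the clipped conditional mean needs only second moments
and the identity $1+(t-1)_+=\max\{1,t\}$. Like the original theorem, our
results concern a single correction step. They make no claim about optimality
of the rLS over several steps.

%------------------------------------------------------------------------------
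\section{Proofs}\label{SecProofs}
%------------------------------------------------------------------------------
Subtracting $\Ew X$ from $X$ and from every reconstruction, we may assume
$\Ew X=0$ in all proofs except that of part~(3). A reconstruction with
$\Ew|f|^2=\infty$ has infinite risk throughout ${\cal U}$, so we only consider
$\Ew|f|^2<\infty$.

\paragraph{Proof of Theorem~\ref{ThmSO}}
(1) The function $t\mapsto(1-r)\Ew(|D|-t)_+-rt$ is continuous, strictly
decreasing, positive at $0$, and tends to $-\infty$. Its unique zero is the
required $\rho$.

Expand $|X-f|^2$ under each component of \eqref{SO}. In the first we condition
on $Y$, and in the second the cross term vanishes on integrating over $X$.
This gives
\begin{equation}\label{risk}
R(f,s,Q)=\Ew|X|^2+(1-s)\Ew\big[|f|^2-2\ip Df\big]+s\int|f|^2\,dQ .
\end{equation}
By \eqref{Q0}, $(1-r)P+rQ_0=(1-r)\,w^{-1}P$. Hence
\begin{align}
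R(f,r,Q_0)&=\Ew|X|^2+(1-r)\Ew\big[w^{-1}|f|^2-2\ip Df\big]\nonumber\\
&=\Ew|X|^2-(1-r)\Ew\big[w|D|^2\big]+(1-r)\Ew\big[w^{-1}|f-wD|^2\big].
\label{square}
\end{align}
This is smallest at $f=wD=f_0$, which proves the right inequality in
\eqref{saddle} and gives the value~\eqref{value}.

For $f=f_0$, the bracket in \eqref{risk} equals $w(w-2)|D|^2\le0$, and
$|f_0|\le\rho$ everywhere, with equality $Q_0$-a.s. So each term of
\eqref{risk} is largest at $s=r$, $Q=Q_0$. This is the left inequality.

\medskip
(2) Conditioning on $Y$ shows that for square integrable $f$ and $g$,
\begin{equation}\label{excess}
\Ew|X-f(Y)|^2-\Ew|X-g(Y)|^2=\Ew|f-g|^2-2\Ew\ip{D-g}{f-g}.
\end{equation}
It therefore suffices to check $\Ew\ip{D-f_0}{f-f_0}\le0$ for each competitor
$f$. If $|f|\le\rho$, this follows from \eqref{proj}.

Now let $\Ew f_0=0$ and $b=r\rho$. The bias of $f_0$ is
$s|\int f_0\,dQ|\le b$, so $f_0$ is feasible. For any feasible $f$, taking
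$s=r$ and $Q$ a point mass shows that
\begin{equation}\label{udef}
u:=f+\tfrac{1-r}{r}\Ew f\qquad\text{satisfies}\qquad|u|\le b/r
\quad\text{everywhere}.
\end{equation}
Since $u-f$ is constant and $\Ew(D-f_0)=0$, inequality \eqref{proj} gives
\[
\Ew\ip{D-f_0}{f-f_0}=\Ew\ip{D-f_0}{u-f_0}\le0 .
\]

(3) Put $W=\Var Y$. Conditioning on $Y$ gives $\Cov(X,Y)=MW$, so
$M^0W=MWW^-W=MW$. Thus $M=M^0$ on the range of $W$, which a.s.\ contains
$Y-\Ew Y$, and $D(Y)=M(Y-\Ew Y)=M^0(Y-\Ew Y)$ a.s. In the SSM context, $X$ and
$Y$ are centered and $M^0$ is the gain \eqref{gain}. For the version
$D(y)=M^0y$ we get $f_0(y)=H_\rho(M^0y)$.\hfill\qedsymbol

\begin{Rem}\label{RemCompare}
(a) The proof of part~(1) in \citet{Ru10a} has four stages. It computes the
posterior mean for a general contaminating density, minimizes the resulting
convex functional of that density by means of a Lagrangian, bounds the risk of
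$f_0$ for $s=r$, and finally compares saddle-points for different radii to
cover $s<r$. Here \eqref{square} replaces the first two stages, and the sign
of $w(w-2)$ replaces the last. According to the remark following that proof,
\citet{BS93} use a minimax theorem and Lebesgue densities on the line, while
\citet[pp.~156--163]{Ru01} obtains multipliers by compactness and continuity
arguments. We rely on that account for these two works.

(b) The formulas for $f_0$, $Q_0$ and the value are taken from \citet{Ru10a}.
So are the observation that $Q_0$ is concentrated where $|f_0|$ is maximal and
the pointwise argument for the bound $|f|\le\rho$. Verifying that a rule is
Bayes for a distribution at which its risk is maximal is the classical route
to minimaxity, see \citet[ch.~5]{LC98}. Our contribution to part~(1) is to
carry this out by the single identity \eqref{square}.

(c) The projection argument in part~(2), and the use of a shift inside the
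clipping in Proposition~\ref{PropBias}, are familiar from optimally robust
influence functions, compare \citet{Ha68} and \citet[ch.~5]{Ri94}. For a
related optimality property of truncated Kalman corrections, see \citet{CH11}
and the discussion in \citet[sec.~3.2]{RSP12}. Part~(3) is standard linear
regression.
\end{Rem}

\paragraph{Proof of Proposition~\ref{PropBias}}
(a) The map $a\mapsto(1-r^2)\Ew H_c(D+a)$ is a contraction, so it has exactly
one fixed point. Put $u_*=H_c(D+a)$. Then $a=(1-r^2)\Ew u_*$ and
$f_*=u_*-(1-r)\Ew u_*$, whence $\Ew f_*=r\Ew u_*$. Under \eqref{SO},
\[
\big|\Ew_{\rm re}f_*(Y^{\rm re})\big|
=\Big|(r-s)\Ew u_*+s\int u_*\,dQ\Big|\le rc=b,
\]
so $f_*$ is feasible. Let $f$ be feasible, too. Statement \eqref{udef} holds
for every $b$ and gives $f=u-(1-r)\Ew u$ with $|u|\le c$. As
$\Ew(D-f_*)=-r\Ew u_*$,
\begin{align*}
\Ew\ip{D-f_*}{f-f_*}
&=\Ew\ip{D-f_*+r(1-r)\Ew u_*}{u-u_*}\\
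&=\Ew\ip{D+a-u_*}{u-u_*}\le0
\end{align*}
by \eqref{proj}. Optimality and uniqueness follow from \eqref{excess}.

\medskip
(b) Sufficiency is Theorem~\ref{ThmSO}(2). Conversely, let $f_0$ be a
solution, so that $f_0=f_*$ a.s. Then $c>0$, because $c=0$ would give $f_*=0$.
Put
\[
\kappa=(|D|/\rho-1)_+,\qquad m=\int f_0\,dQ_0,\qquad N=D+a-u_* .
\]
From $\kappa f_0=D-f_0$ we get
$m=\frac{1-r}{r}\Ew[\kappa f_0]=-\frac{1-r}{r}\Ew f_0=-a/(1+r)$. Therefore
\[
u_*=f_0-m\ \text{ a.s.},\qquad N=\kappa f_0-rm\ \text{ a.s.},\qquad
\Ew N=\tfrac{r^2}{1-r}\,m .
\]
Since $Q_0\ll P$, we have $\int u_*\,dQ_0=0$, and so
\begin{equation}\label{pyth}
\rho^2=\int|u_*+m|^2\,dQ_0\le c^2+|m|^2 .
\end{equation}
Suppose $m\ne0$. Then $\ip Nm>0$ on a set of positive probability. At almost
every point of this set $\kappa>0$, so that $|f_0|=\rho$. There also $N\ne0$,
so that $D+a$ is clipped and $u_*=cN/|N|$. Hence $\ip{u_*}m>0$ and
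$\rho^2=|u_*+m|^2>c^2+|m|^2$, contradicting \eqref{pyth}.

Thus $m=0$, which gives $\Ew f_0=0$, $a=0$ and $H_c(D)=H_\rho(D)$ a.s. As
$P(|D|>\rho)>0$, this forces $c=\rho$, that is, $b=r\rho$.\hfill\qedsymbol

%------------------------------------------------------------------------------
\end{document}
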